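# How Many Data Rates Does a Wireless Link Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider latency minimization with flexible data rates in the SINR model. Each of $n$ links has a demand and a utility function that maps its SINR to a data rate. Known algorithms let a link change its rate from slot to slot. We ask how much longer a schedule becomes if every link has to commit to $K$ rates of its own, chosen optimally for the instance.

For unlimited transmission powers and bounded, nondecreasing utilities that vanish below SINR $1$, we show that the worst-case factor is
$$\Theta\Big(1+\frac{\log\log n}{K}\Big).$$
The upper bound holds in every metric space and for every path-loss exponent. The lower bound holds for unit-length links on a line that share one capped Shannon utility.

The upper bound is attained by a randomized algorithm whose expected running time is polynomial in the input size and the schedule length. For $K\ge\log\log n$, it is a constant-factor approximation for the unrestricted problem in this setting, for which [Kesselheim, ESA 2012] gave an $O(\log^2 n)$-approximation.

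## 1 Introduction

A wireless link can trade time for space. At a high data rate it finishes quickly, but it needs a high signal-to-interference-plus-noise ratio (SINR), so many other links have to be silent. At a low rate it disturbs fewer links for a longer time. Kesselheim [10] captured this trade-off by giving each link a utility function of its SINR. In the *latency-minimization problem* studied there, each link also has a demand, and all demands have to be served in as few time slots as possible.

This model grants two different freedoms. Different links may use different rates, and one link may use different rates at different times. The first only requires configuring each link once. The second requires sender and receiver to keep several coding schemes and to switch between them. It is natural to ask what the second freedom is worth.

For the total throughput it is worth nothing, because one can repeat the best single slot. With demands, the situation changes. Suppose a link has $m$ options, where option $c$ takes time $2^c$ and silences the groups $c,c+1,\dots,m-1$ of its neighbors. If the link commits to option $c$, then group $c$ loses time $2^c$. If it splits its data evenly over all options, every group $c$ loses less than $2^{c+1}/m$. We determine how far this advantage can accumulate in a network.

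More formally, let $\mathrm{OPT}$ be the optimal schedule length. Let $\mathrm{OPT}_K$ be the optimal length when each link uses at most $K$ rates. We study the ratio $\mathrm{OPT}_K/\mathrm{OPT}$.

### 1.1 Our Contribution

We work in the variant of [10] in which powers are unlimited and are chosen anew in each slot. Utilities are bounded, nondecreasing, and zero below SINR $1$. Section 2 gives the details.

**Theorem 1.** *In this model, for every metric space, every path-loss exponent $\alpha>0$ and every $K\ge1$,*
$$\mathrm{OPT}_K=O\Big(1+\frac{\log\log n}{K}\Big)\cdot\mathrm{OPT}.$$
*The constant depends only on $\alpha$. A randomized algorithm finds a $K$-rate schedule within this bound in expected time polynomial in the input size and $\mathrm{OPT}$.*

**Theorem 2.** *For every $\alpha>0$ and $n\ge4$ there are a number $\Gamma$ and an instance with at most $n$ unit-length links on the real line with the following properties. Every link has utility $\log(1+\min\{\gamma,\Gamma\})$ at SINR $\gamma\ge1$ and utility $0$ below. For all $K\ge1$,*
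$$\mathrm{OPT}_K=\Omega\Big(1+\frac{\log\log n}{K}\Big)\cdot\mathrm{OPT}.$$

Thus one rate per link costs a factor of $\Theta(\log\log n)$ in the worst case. Moreover, $\Theta(\log\log n)$ rates per link are necessary and sufficient to guarantee a constant factor.

The usual discretization leaves $O(\log n)$ rates per link and only gives the bound $O(1+(\log n)/K)$. To improve on it, we show that all but $O(\log\log n)$ of these rates can be handled by randomized rounding. The difficulty is that a rounded link needs its chosen rate in far more slots than the original schedule provides. The slots therefore have to be rebuilt, and for a bound that is tight for all $K$ we may lose only a constant factor in doing so. Section 3 develops a relaxation that achieves this.

Taking $K\ge\log\log n$ in Theorem 1 also gives a constant-factor approximation for latency minimization with unlimited powers and no restriction on the rates.

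### 1.2 Related Work

Kesselheim gave a constant-factor approximation for capacity maximization with power control [9] and extended it to individual thresholds and general metrics [10]. The latter paper derives an $O(\log^2 n)$-approximation for latency minimization with flexible rates. We use its link weights and its power assignment.

For metrics whose doubling dimension is less than $\alpha$, Halldórsson and Tonoyan [7] approximate scheduling with a common threshold within $O(\log^*\Delta)$. Here $\Delta$ is the ratio between the largest and the smallest link length. In the same metrics, the framework of [3, 8] gives $O(\log\log\Delta)$-approximations for fractional scheduling with rate control, where $\Delta$ now also accounts for the thresholds. These are the best bounds for flexible rates that we know from the literature. Those papers represent a link by one copy per rate, as we do, and their schedules may use all copies. Minimum-length scheduling with rates that depend on the active set is also studied in [2]. We are not aware of earlier bounds on the number of rates that a link needs.

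Two further tools are known ones: randomized rounding [11], and a coloring lemma for weighted digraphs due to Bang-Jensen and Halldórsson [4], whose reweighting idea also appears in work of Alon [1]. In our lower bound, each alternative of a link blocks its own recursive subinstance. This pattern is familiar from lower bounds for congestion and machine minimization, such as those of Chuzhoy and Naor [5]. Here the alternatives are nested, and they all have to come from one Shannon function.

## 2 Formal Problem Statements

We are given $n\ge4$ links $\ell=(s,r)$ in a metric space, each with $d(s,r)>0$. We are also given a path-loss exponent $\alpha>0$ and a noise level $N>0$. If a set $\mathcal L$ of links transmits with powers $p>0$, the SINR of $\ell=(s,r)\in\mathcal L$ is
$$\gamma_\ell=\frac{p(\ell)/d(s,r)^\alpha}{N+\sum_{\ell'=(s',r')\in\mathcal L\setminus\{\ell\}}p(\ell')/d(s',r)^\alpha}.$$
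Interference across distance zero is infinite. There is no upper limit on the powers.

Link $\ell$ has a demand $\delta_\ell>0$ and a utility function $u_\ell$. This function is nondecreasing, right-continuous and zero on $[0,1)$, and it attains a maximum $u_\ell^{\max}>0$. As in [10], an algorithm may query $u^{\max}_\ell$ and the least SINR that yields a given utility.

A *mode* $i$ consists of a link $(s_i,r_i)$ and a threshold $\beta_i\ge1$. Its *rate* is the utility of that link at $\beta_i$. A set of modes is *admissible* if they belong to distinct links and some power assignment gives each mode $i$ an SINR of at least $\beta_i$. Removing modes or lowering thresholds preserves admissibility.

A *schedule* is a sequence of admissible sets, one per slot, in which the rates of each link sum to at least its demand. It is a *$K$-rate schedule* if each link appears in at most $K$ different modes. The minimum lengths of a schedule and of a $K$-rate schedule are $\mathrm{OPT}$ and $\mathrm{OPT}_K$. Taking the achieved SINRs as thresholds shows that $\mathrm{OPT}$ is the optimum considered in [10].

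Logarithms have base $2$, and hidden constants depend only on $\alpha$. In statements about running time, we treat $\alpha$-th powers and query answers as rational numbers of polynomial length. The bounds on $\mathrm{OPT}_K$ do not depend on this convention.

## 3 Scheduling with Given Thresholds

Fix a finite set $M$ of modes. In this section, we determine up to a constant factor how many slots are needed to use each mode a prescribed number of times.

The *radius* of mode $i$ is $\rho_i=\beta_i^{1/\alpha}d(s_i,r_i)$. It is at least the length of the link. We write $\sigma_i=\rho_i^\alpha$ and define
$$D(i,j)=\max\{d(s_i,s_j),\rho_i,\rho_j\},\qquad \kappa(i,j)=\frac{\sigma_i\sigma_j}{d(s_i,r_j)^\alpha\, d(s_j,r_i)^\alpha}.$$
Both functions are symmetric, and $D$ satisfies the triangle inequality. The weights of [10] are
$$w(j,i)=\min\Big\{1,\ \kappa(i,j)+\frac{\sigma_j}{d(s_j,r_i)^\alpha}+\frac{\sigma_j}{d(s_i,r_j)^\alpha}\Big\}.$$

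Set $\tau=1/(8\cdot3^\alpha+4)$. We need two known facts, which are proved in the appendix in the form used here. The first is the feasibility theorem of [10], applied to an arbitrary order. The second is a version of the coloring result of [4].

**Lemma 3.** *Let $S$ be a set of modes of distinct links, with a linear order $\prec$. If $\sum_{j\in S,\,j\prec i}w(j,i)\le\tau$ for all $i\in S$, then $S$ is admissible.*

**Lemma 4.** *Let $A$ be a nonnegative square matrix with zero diagonal and row sums at most $W$, where $W\ge1$. Its indices can be partitioned into $O(W)$ classes such that $\sum_{j\in C}A_{ij}\le\tau$ for every class $C$ and every $i\in C$. This takes time polynomial in $W$ and the size of $A$.*

### 3.1 Covering and Shielding

We say that $i$ *covers* $j$ if $\rho_j\le\rho_i$ and $d(s_i,s_j)\le2\rho_i$. In particular, every mode covers itself. A mode $k$ is *clear of* $i$ if both $d(s_k,s_i)$ and $d(s_k,r_i)$ are at least $6\rho_k$. Finally, $k$ *shields $j$ from $i$* if $i$ and $k$ both cover $j$ and $k$ is clear of $i$.

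The purpose of shielding is that a mode which tolerates $k$ also tolerates, up to a constant, a comparable mass of modes covered by $k$.

**Lemma 5.**

(a) *If $i$ does not cover $j$, then $w(j,i)\le3\cdot2^\alpha\,\sigma_j/D(i,j)^\alpha$.*

(b) *If $k$ shields $j$ from $i$, then $w(j,i)\le3\cdot12^\alpha\,\kappa(i,k)\,\sigma_j/\sigma_k$.*

*Proof.* (a) Suppose first that $d(s_i,s_j)>2\max\{\rho_i,\rho_j\}$. Then $d(s_i,r_j)$ and $d(s_j,r_i)$ are at least $D(i,j)/2$, and $\rho_i\le D(i,j)/2$. So each of the three terms in $w(j,i)$ is at most $2^\alpha\sigma_j/D(i,j)^\alpha$. Otherwise, since $i$ does not cover $j$, we have $\rho_j>\rho_i$ and $D(i,j)\le2\rho_j$. The claim then follows from $w(j,i)\le1$.

(b) We have $d(s_j,s_k)\le2\rho_k$ and $d(r_j,s_k)\le3\rho_k$. As $k$ is clear of $i$, this gives
$$d(s_j,r_i)\ge\tfrac23\,d(s_k,r_i),\qquad d(s_i,r_j)\ge\tfrac12\,d(s_i,s_k)\ge\tfrac37\,d(s_i,r_k).$$
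Hence $\kappa(i,j)\le4^\alpha\kappa(i,k)\sigma_j/\sigma_k$. Since $i$ covers $j$, both $d(s_i,r_j)$ and $d(s_j,r_i)$ are at most $3\rho_i$. So each of the other two terms in $w(j,i)$ is at most $3^\alpha\kappa(i,j)$. ∎

### 3.2 Properties of Admissible Sets

For vectors $x,x'\in\mathbb R^M_{\ge0}$, define
$$\sigma(x)=\sum_i x_i\sigma_i,\qquad E(x,x')=\sum_{i,j}x_ix'_j\frac{\sigma_i\sigma_j}{D(i,j)^\alpha},\qquad E(x)=E(x,x).$$
For $U\subseteq M$, let $\mathbf 1_U$ be its indicator vector. Let $x_U$ be $x$ with all entries outside $U$ set to zero.

**Lemma 6.** *Every admissible set $S$ has the following properties.*

(a) *For each $i\in S$, we have $\sum_{k\in S\setminus\{i\}}\kappa(i,k)\le1$.*

(b) *We have $E(\mathbf 1_S)\le(1+2^\alpha)\,\sigma(\mathbf 1_S)$.*

(c) *Let $j$ be any mode, not necessarily in $S$. There are at most $1+49^\alpha$ modes $i\in S$ that cover $j$ and from which no member of $S$ shields $j$.*

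*Proof.* Let $p$ be a power assignment for $S$. For all $i\in S$,
$$p_i\ge\sigma_i\sum_{k\in S\setminus\{i\}}\frac{p_k}{d(s_k,r_i)^\alpha}.\tag{1}$$

(a) Inequality (1) for $k$ gives $p_k\ge\sigma_kp_i/d(s_i,r_k)^\alpha$. Substitute this into (1) for $i$.

(b) Let $f_i=p_i/\sigma_i$. Multiply (1) by $\sigma_i/p_i$ and use $d(s_k,r_i)\le2D(i,k)$. This yields
$$2^\alpha\sigma_i\ge\sum_{k\in S\setminus\{i\}}\frac{\sigma_i\sigma_k}{D(i,k)^\alpha}\cdot\frac{f_k}{f_i}.$$
Sum over $i$ and use $f_k/f_i+f_i/f_k\ge2$. The off-diagonal terms of $E(\mathbf 1_S)$ thus sum to at most $2^\alpha\sigma(\mathbf 1_S)$. The diagonal terms sum to $\sigma(\mathbf 1_S)$.

(c) Among the members of $S$ that cover $j$, if there are any, let $k$ have the smallest radius. Let $i\ne k$ be another one, and suppose that $k$ does not shield $j$ from $i$. Then $k$ is not clear of $i$.

If $d(s_k,r_i)<6\rho_k$, then $d(s_i,r_k)\le8\rho_i$. If $d(s_k,s_i)<6\rho_k$, then $d(s_i,r_k)\le7\rho_k$ and $d(s_k,r_i)\le7\rho_i$. In both cases $\kappa(i,k)\ge49^{-\alpha}$. By (a) applied to $k$, there are at most $49^\alpha$ such modes $i$. ∎

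Part (b) concerns a single slot. The next inequality, of a kind familiar from potential theory, lets us compare different slots.

**Lemma 7.** *For all $x,x'\ge0$, we have $E(x,x')\le2^\alpha\big(E(x)+E(x')\big)$.*

*Proof.* Let $\mu_i=x_i\sigma_i$ and $\nu_j=x'_j\sigma_j$. For $\theta>0$, define
$$E_\theta(\mu,\nu)=\sum_{i,j:\,D(i,j)\le\theta}\mu_i\nu_j,\qquad a_i=\sum_{j:\,D(i,j)\le\theta}\nu_j,\qquad b_j=\sum_{i:\,D(i,j)\le\theta}\mu_i.$$
If $D(i,j)\le\theta$ and $a_i\le b_j$, the triangle inequality gives $a_i\le\sum_{i':D(i,i')\le2\theta}\mu_{i'}$. All pairs with first entry $i$ together contribute $\mu_ia_i$ to $E_\theta(\mu,\nu)$. Hence the pairs with $a_i\le b_j$ contribute at most $E_{2\theta}(\mu,\mu)$. By symmetry, the other pairs contribute at most $E_{2\theta}(\nu,\nu)$. So
$$E_\theta(\mu,\nu)\le E_{2\theta}(\mu,\mu)+E_{2\theta}(\nu,\nu).$$
Integrating against $\alpha\theta^{-\alpha-1}\,d\theta$ over $(0,\infty)$ proves the claim. ∎

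### 3.3 A Measure of Load

Think of $z_i$ as the number of slots in which mode $i$ is used. We say that $z\in\mathbb R^M_{\ge0}$ has *load at most $\Lambda$* if the following three conditions hold.

**(L1)** For each link, the entries $z_i$ of its modes sum to at most $\Lambda$.

**(L2)** For every $U\subseteq M$, we have $E(z_U)\le\Lambda\,\sigma(z_U)$.

**(L3)** There are numbers $y_{ik}\ge0$, one for each pair with $k$ clear of $i$, such that
$$\sum_k\kappa(i,k)\,y_{ik}\le z_i\qquad\text{for all } i\in M,\tag{2}$$
$$\sum_{i\text{ covers }j}\max\Big\{0,\ z_i-\sum_{k\text{ shields }j\text{ from }i}y_{ik}\Big\}\le\Lambda\qquad\text{for all } j\in M.\tag{3}$$

**Lemma 8.** *There is an integer $c_0$, depending only on $\alpha$, such that for all admissible sets $S_1,\dots,S_T\subseteq M$ the vector $z=\sum_t\mathbf 1_{S_t}$ has load at most $c_0T$.*

*Proof.* Condition (L1) holds with $\Lambda=T$. For (L2), Lemmas 7 and 6(b) give
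$$E(z_U)=\sum_{t,t'}E(\mathbf 1_{S_t\cap U},\mathbf 1_{S_{t'}\cap U})\le2^{\alpha+1}T\sum_tE(\mathbf 1_{S_t\cap U})\le2^{\alpha+1}(1+2^\alpha)\,T\,\sigma(z_U).$$

For (L3), let $y_{ik}$ be the number of slots that contain both $i$ and $k$. Summing Lemma 6(a) over the slots containing $i$ gives (2). The term of $i$ in (3) is at most the number of slots that contain $i$ but no mode shielding $j$ from $i$. By Lemma 6(c), these terms sum to at most $(1+49^\alpha)T$. ∎

We now prove a converse. It turns a vector of small load into linear inequalities with coefficients in $[0,1]$. Every integer vector that satisfies these inequalities can be scheduled, even if some of its entries are far larger than those of $z$. This is what will allow us to round.

**Lemma 9.** *Let $z$ have load at most $\Lambda$, and let $M^+$ be its support. There is a function $a\colon M^+\times M^+\to[0,1]$ with the following properties.*

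(a) *For all $i\in M^+$, we have $\sum_ja(i,j)z_j=O(\Lambda)$.*

(b) *Let $W\ge1$, and let $x\in\mathbb Z^{M^+}_{\ge0}$ satisfy $\sum_ja(i,j)x_j\le W$ for all $i\in M^+$. Then there is a sequence of $O(W)$ admissible sets in which each mode $i$ occurs $x_i$ times.*

*Given $z$ and $y$, the function can be computed in polynomial time. The sequence can be computed in time polynomial in the input size and $W$.*

*Proof.* By (L2) and averaging, every nonempty $U\subseteq M^+$ contains a mode $i$ with $\sum_{j\in U}z_j\sigma_j/D(i,j)^\alpha\le\Lambda$. Starting with $U=M^+$, we put such a mode last, remove it, and repeat. This gives an order $\prec$ with
$$\sum_{j\preceq i}\frac{z_j\sigma_j}{D(i,j)^\alpha}\le\Lambda\qquad\text{for all }i\in M^+.\tag{4}$$

Next, let $U$ be the set of modes covered by some fixed $k\in M$. Any $j,j'\in U$ satisfy $D(j,j')\le4\rho_k$, so $E(z_U)\ge\sigma(z_U)^2/(4^\alpha\sigma_k)$. By (L2),
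$$\sum_{j:\ k\text{ covers }j}z_j\sigma_j\le4^\alpha\Lambda\,\sigma_k.\tag{5}$$

Say that $i$ *excludes* $j$ if $i$ covers $j$ and
$$\sum_{k\text{ shields }j\text{ from }i}y_{ik}<z_i/2.$$
Define $a$ by the first case that applies:
$$a(i,j)=\begin{cases}1&\text{if $i$ and $j$ belong to the same link, or $j$ excludes $i$,}\\ w(j,i)&\text{if $j\prec i$ and $i$ does not exclude $j$,}\\0&\text{otherwise.}\end{cases}$$

(a) Fix $i$. The modes of the same link contribute at most $\Lambda$ by (L1). The modes that exclude $i$ contribute at most $2\Lambda$ by (3). Among the remaining modes, those not covered by $i$ contribute $O(\Lambda)$ by Lemma 5(a) and (4).

This leaves the set $J$ of modes that $i$ covers but does not exclude. We apply the definition of exclusion, Lemma 5(b), and then (5) and (2):
$$\begin{aligned}\sum_{j\in J}z_j\,w(j,i)&\le\frac2{z_i}\sum_{j\in J}\ \sum_{k\text{ shields }j\text{ from }i}y_{ik}\,z_j\,w(j,i)\\&\le\frac{6\cdot12^\alpha}{z_i}\sum_ky_{ik}\,\kappa(i,k)\sum_{j:\ k\text{ covers }j}\frac{z_j\sigma_j}{\sigma_k}\ \le\ 6\cdot48^\alpha\Lambda.\end{aligned}$$

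(b) Make $x_i$ copies of each mode $i$. Apply Lemma 4 to the matrix that $a$ defines on pairs of distinct copies, and consider one of the resulting classes. Since $\tau<1$, it contains at most one copy per link, and none of its members excludes another. Hence $a(i,j)=w(j,i)$ for all members $j\prec i$. By Lemma 3, the class is admissible. ∎

## 4 Latency Minimization with $K$ Rates

Let $T$ be a power of two, which serves as a guess for $\mathrm{OPT}$. For each link $\ell$ and each $t\in\{1,2,4,\dots,2T\}$ with $\delta_\ell/t\le u_\ell^{\max}$, we create a mode $i$ with
$$\beta_i=\min\{\gamma\mid u_\ell(\gamma)\ge\delta_\ell/t\}$$
and *duration* $t_i=t$. Each use of this mode serves at least a $1/t_i$ fraction of the demand. We keep modes of different durations distinct even if their thresholds agree.

A link is *light* if it has a mode of duration at most $T/n$. The light links can be served one after another in at most $T$ slots, with one rate each. Let $M_\ell$ be the set of modes of a link $\ell$ that is not light, and let $M$ be the union of these sets. Then
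$$|M|\le n(\log n+2)\le n^2\qquad\text{and}\qquad\sum_{i\in M_\ell}\frac1{t_i}\le2.\tag{6}$$

**Lemma 10.** *There is a polynomial-time procedure that either correctly reports $T<\mathrm{OPT}$ or returns a vector $z\in\mathbb R^M_{\ge0}$ of load $O(T)$, with numbers $y$ for (L3), such that $\sum_{i\in M_\ell}z_i/t_i\ge1/8$ for every link $\ell$ that is not light.*

We prove this lemma in Section 4.3 and first derive Theorem 1 from it.

Call $z_i/t_i$ the *share* of mode $i$. A mode is *short* if $t_i\le T/\log n$ and *long* otherwise. Each link has at most $L=\lceil\log\log n\rceil+1$ long modes. Set
$$\lambda=48\max\{1,L/K\}.$$
By Lemmas 9 and 10, there is a constant $c_1\ge1$ such that the function $a$ obtained from $z$ satisfies $\sum_ja(i,j)z_j\le c_1T$ for all $i\in M^+$.

> **Algorithm 1: Latency Minimization with $K$ Rates**
>
> 1. Try $T=1,2,4,\dots$ until Lemma 10 returns a vector $z$. Compute $a$ by Lemma 9.
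> 2. Set $x=0$. For each link $\ell$ that is not light, let $F_\ell$ be the total share of its short modes.
>    - If $F_\ell\ge1/16$, draw one short mode of $\ell$, independently of the other links. Mode $i$ is drawn with probability $z_i/(t_iF_\ell)$. Set $x_i=t_i$ for the drawn mode.
>    - Otherwise, take the $K$ long modes of $\ell$ with the largest shares, or all of them if there are fewer. Set $x_i=\lfloor\lambda z_i\rfloor$ for these modes.
> 3. If $\sum_ja(i,j)x_j>(\lambda+96)c_1T$ for some $i\in M^+$, go back to Step 2.
> 4. Schedule $x$ by Lemma 9(b), and append the slots for the light links.

### 4.1 Feasibility

All slots are admissible by Lemma 9, and each link uses at most $K$ modes. A link that draws a short mode $i$ uses it $t_i$ times, which serves its demand.

In the other case, the long modes of the link have total share at least $1/16$. The selected ones therefore have total share at least $\frac1{16}\min\{1,K/L\}=3/\lambda$. By (6), summing over the selected modes gives
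$$\sum_i\frac{\lfloor\lambda z_i\rfloor}{t_i}\ge\lambda\cdot\frac3\lambda-2=1.$$
So this demand is served as well.

### 4.2 Schedule Length

Step 1 stops with $T<2\,\mathrm{OPT}$. Fix $i\in M^+$ and consider the sum in Step 3. The long modes contribute at most $\lambda c_1T$, since $x_j\le\lambda z_j$ for each of them.

A short mode $j$ has $\mathbf E[x_j]\le16z_j$. So the contribution $Z$ of the short modes has mean at most $16c_1T$. It is a sum of independent variables, one per link, with values in $[0,\theta]$ for $\theta=T/\log n$. For such a sum, the Chernoff bound states that $\Pr[Z\ge W]\le2^{-W/\theta}$ whenever $W\ge6\,\mathbf E[Z]$. Hence
$$\Pr[Z\ge96c_1T]\le2^{-96c_1\log n}\le n^{-3}.$$

By (6) and a union bound, Step 3 rejects with probability at most $1/n$. The expected number of repetitions is therefore constant. The returned schedule has length
$$O(\lambda T)+T=O\Big(1+\frac{\log\log n}K\Big)\cdot\mathrm{OPT}.$$
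This proves Theorem 1. ∎

### 4.3 Proof of Lemma 10

Let $\Lambda=c_0T$. We first show that if $T\ge\mathrm{OPT}$, some vector of load at most $\Lambda$ satisfies
$$\sum_{i\in M_\ell}z_i/t_i\ge1/4\qquad\text{for every link $\ell$ that is not light.}\tag{7}$$

Take an optimal schedule and remove the light links. Delete every transmission of a link $\ell$ at a rate below $\delta_\ell/(2T)$. These carry at most half of its demand. Replace each remaining transmission, at rate $v$ say, by the mode of least duration $t$ with $\delta_\ell/t\le v$. No threshold increases, so the slots stay admissible.

Let $z$ count the occurrences of the modes. By Lemma 8, its load is at most $\Lambda$. If link $\ell$ now uses a mode of duration $1$, then (7) holds for $\ell$. Otherwise each of its replacements has $1/t>v/(2\delta_\ell)$, and (7) follows by summing. This already suffices for the bound on $\mathrm{OPT}_K$.

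It remains to compute a suitable vector. Conditions (7), (L1), (L3) and nonnegativity form a linear system of polynomial size, once we add a variable for each maximum in (3). We replace (L2) by the inequalities
$$E(z_U,\zeta_U)\le2^{2\alpha+1}\Lambda\,\sigma(z_U)+\tfrac12E(\zeta_U),\tag{8}$$
one for each $U\subseteq M$ and each $\zeta\in[0,\Lambda]^M$ whose entries are multiples of $1/16$. They are linear in $z$ and have polynomial encoding length. They follow from (L2) by applying Lemma 7 to $2^{(\alpha+1)/2}z_U$ and $2^{-(\alpha+1)/2}\zeta_U$. So the resulting polyhedron is nonempty if $T\ge\mathrm{OPT}$.

We test a candidate point as follows. First, we check the polynomial-size system. If it is satisfied, we round $z$ down to multiples of $1/16$ and call the result $\zeta$. Let $\Lambda'=2^{2\alpha+2}\Lambda$. Starting with the support of $\zeta$ as $U$, we repeatedly remove from $U$ a mode $i$ with $\sum_{j\in U}\zeta_j\sigma_j/D(i,j)^\alpha\le\Lambda'$.

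Suppose that this process gets stuck at a nonempty set $U$. Then $E(z_U,\zeta_U)>\Lambda'\sigma(z_U)$. Since $E(\zeta_U)\le E(z_U,\zeta_U)$, inequality (8) is violated for $U$ and $\zeta$.

Suppose instead that all modes are removed. Then $\zeta$ satisfies (4) with bound $\Lambda'$, in the reverse order of removal. By the symmetry of $D$, it satisfies (L2) with bound $2\Lambda'$. It inherits (L1) from $z$. It also inherits (L3) if we multiply $y_{ik}$ by $\zeta_i/z_i$ whenever $z_i>0$. By (6) and (7), the total share of each link under $\zeta$ is at least $1/4-2/16=1/8$. So we can return $\zeta$.

We run the ellipsoid method [6] with this test as its separation oracle. After polynomially many steps, it either reaches a point at which the test returns a vector or proves that the polyhedron is empty. In the latter case, $T<\mathrm{OPT}$. ∎

## 5 A Lower Bound for Shannon Utilities

We now prove Theorem 2 by applying the example from the introduction recursively. Since all links have the same utility function, a link might evade the construction by using a much higher rate than intended. We prevent this by placing many copies of each gadget close enough that these higher rates conflict.

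### 5.1 Construction

Fix an integer $m\ge1$ and set
$$B=2^m,\qquad Q=B\cdot2^{(m+4)B},\qquad\bar n=\big((m+1)Q\big)^B.$$
The instance will have at most $\bar n$ links. Write $X(h)=2^{h/(2\alpha)}$, and choose $g\ge2\alpha+2\log(2\bar n)$ so large that $X(g)\ge Q$. In particular, $X(g)\ge4$. Define
$$R_b=2^{(m+4)b}g\quad(0\le b\le B),\qquad\Gamma=2^{R_B}-1.$$
A rate $v\in[1,R_B]$ then requires the threshold $2^v-1\in[2^{v-1},2^v]$.

A link at *position* $x$ has its sender at $x$ and its receiver at $x+1$. The *separation* of two links at positions $x$ and $x'$ is $h=2\alpha\log|x-x'|$, so that $|x-x'|=X(h)$.

**Lemma 11.** *Consider at most $\bar n$ links whose positions are pairwise at least $2$ apart, each with a rate in $[1,R_B]$.*

(a) *Two links with separation $h$ and rates $v+v'\ge h+g$ cannot share a slot.*

(b) *If every pair satisfies $v+v'\le h-g$, then all links can share a slot, using powers of at most $2N\Gamma$.*

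*Proof.* (a) The thresholds satisfy $\beta\beta'\ge2^{v+v'-2}\ge2^h=|x-x'|^{2\alpha}$. The two distances from one sender to the other receiver have product $|x-x'|^2-1$. Hence $\kappa>1$ for this pair, and Lemma 6(a) applies.

(b) Give link $i$ the threshold $\beta_i=2^{v_i}-1$ and the power $p_i=2N\sqrt{\Gamma\beta_i}$. Then $\beta_iN/p_i\le1/2$. For another link $j$ at separation $h$,
$$\frac{\beta_i\,p_j}{p_i\,d(s_j,r_i)^\alpha}=\frac{\sqrt{\beta_i\beta_j}}{d(s_j,r_i)^\alpha}\le\frac{2^{(h-g)/2}}{(X(h)/2)^\alpha}=2^{\alpha-g/2}\le\frac1{2\bar n}.$$
Adding these bounds shows that the SINR of link $i$ is at least $\beta_i$. ∎

We define instances $I_b$ recursively. For $b\le0$, the instance $I_b$ is empty. For $1\le b\le B$ and $0\le c<m$, let $v_{b,c}=2^{-c}R_b$. Note that
$$v_{b,c}\ge32R_{b-1}\ge32g.\tag{9}$$

- The gadget $G_b$ has a *root* link at position $0$ with demand $mR_b$. For each $c\in\{0,\dots,m-1\}$, it contains a copy of $I_{b-2^c}$ shifted by $X(\frac34v_{b,c})$. We call this copy *child $c$*.
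- The instance $I_b$ consists of $Q$ copies of $G_b$, shifted by $q\cdot X(3R_b)$ for $q=0,\dots,Q-1$.

By induction, $I_b$ has at most $((m+1)Q)^b\le\bar n$ links for $0\le b\le B$.

**Lemma 12.** *For $1\le b\le B$, all positions of $I_b$ lie in $[0,X(4R_b)]$, and the following hold.*

(a) *The separation between a root and a link in its child $c$ lies in $[\frac34v_{b,c},\ \frac34v_{b,c}+g]$.*

(b) *Links in different children of one gadget have separation at least $2R_{b-1}+g$.*

(c) *Links in different copies of $G_b$ have separation in $[2R_b+g,\ 4R_b-g]$.*

*Proof.* We use induction on $b$ and write $v=v_{b,c}$. By (9), child $c$ has width at most $X(4R_{b-1})\le X(v/8)$. So its positions in $G_b$ lie in $[X(\frac34v),\,2X(\frac34v)]$. This gives (a). It also shows that all positions of $G_b$ lie in $[0,X(R_b)]$.

The distance between positions in children $c$ and $c'>c$ is at least $X(\frac34v)-2X(\frac38v)\ge X(v/2)$. By (9), $v/2\ge2R_{b-1}+g$, which gives (b).

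Positions in different copies of $G_b$ are at least $X(3R_b)-X(R_b)\ge X(3R_b-g)$ apart. All positions of $I_b$ are at most $Q\cdot X(3R_b)\le X(3R_b+g)$. As $R_b\ge2g$, this gives (c) and the bound on the positions. ∎

In particular, all positions are pairwise at least $X(g)\ge4$ apart, so Lemma 11 applies.

### 5.2 Schedule Lengths

**Lemma 13.** *For $1\le b\le B$, the instance $I_b$ has a schedule of length at most $2b+B$.*

*Proof.* We construct, by induction, a schedule whose rates are at most $R_b$ and in which every simultaneously active pair satisfies the condition of Lemma 11(b).

All copies of $G_b$ run in parallel. For $c=0,\dots,m-1$, the root uses rate $v_{b,c}$ in slots $2^c,\dots,2^{c+1}-1$. Each of these phases carries $R_b$ units of data. So the root has served its demand after $B-1$ slots.

Each nonempty child $c$ runs its own schedule, delayed by $2^{c+1}$ slots. It finishes by slot
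$$2^{c+1}+2(b-2^c)+B=2b+B.$$

Pairs inside one child satisfy the condition by induction. Pairs in different children or different gadgets satisfy it by Lemma 12(b) and (c). While child $c$ is active, its root is silent or has rate at most $v_{b,c}/2$. By (9), we have $v_{b,c}/2+R_{b-1}\le\frac34v_{b,c}-g$. So Lemma 12(a) covers the remaining pairs. ∎

**Lemma 14.** *For $b\le B$, every $K$-rate schedule of $I_b$ has at least $mb/(2K)$ nonempty slots.*

*Proof.* We use induction on $b$. The case $b\le0$ is trivial.

Each of the $Q$ roots has a *main rate* $v$ that carries at least a $1/K$ fraction of its demand. It uses this rate in at least $mR_b/(Kv)$ slots. At least one of the following cases occurs.

**Case 1: All main rates are at least $2R_b$.** By Lemmas 12(c) and 11(a), no two roots use their main rates in the same slot. No rate exceeds $2R_B$. So the number of slots is at least
$$Q\cdot\frac{mR_b}{2KR_B}\ge\frac{mB}{2K}.$$

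**Case 2: Some main rate is less than $v_{b,m-1}$.** This root alone needs more than $m2^{m-1}/K=mB/(2K)$ slots.

**Case 3: Some main rate lies in $[v_{b,c},2v_{b,c})$ for a $c\in\{0,\dots,m-1\}$.** This root uses its main rate in at least $m2^c/(2K)$ slots. By (9), we have $v_{b,c}\ge\frac34v_{b,c}+2g$. So by Lemmas 12(a) and 11(a), its child $c$ is silent in all of these slots. By induction, the child is active in at least $m(b-2^c)/(2K)$ other slots. The two bounds add up to $mb/(2K)$. ∎

*Proof of Theorem 2.* For the instance $I_B$, Lemmas 13 and 14 give
$$\frac{\mathrm{OPT}_K}{\mathrm{OPT}}\ge\frac{mB/(2K)}{3B}=\frac m{6K}.$$
Furthermore, $\log\bar n\le(3m+4)B^2\le2^{5m}$. For $n\ge2^{32}$ we can therefore take $m=\lfloor(\log\log n)/5\rfloor$. The trivial bound $\mathrm{OPT}_K\ge\mathrm{OPT}$ accounts for the additive $1$ and for smaller $n$. ∎

The gap is not caused by the granularity of the slots. If all demands are multiplied by the same integer, the bounds in Lemmas 13 and 14 are multiplied by it as well.

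The cap on the utility can also be replaced by the power limit $p_{\max}=2N\Gamma$. Lemma 11(b) respects this limit, and the proof of Lemma 11(a) does not use the cap. All rates are then at most $\log(1+2\Gamma)\le2R_B$, which is what Case 1 requires.

## 6 Conclusion

With unlimited powers and utilities that vanish below SINR $1$, restricting each link to $K$ rates costs a factor of $\Theta(1+(\log\log n)/K)$ in the worst case. Changing rates over time can thus gain more than any constant factor, but the gain grows very slowly with the size of the network.

Our upper bound relies on unlimited power control. We do not know whether it holds under a power limit, where the lower bound still applies, or for uniform powers.

The lower bound uses extremely large distance ratios and SINR values. It would be interesting to determine the gap in terms of these parameters rather than $n$.

Finally, Theorem 2 only limits algorithms that are compared with $\mathrm{OPT}$. It remains open whether $\mathrm{OPT}_1$ itself can be approximated within a constant factor in polynomial time.

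## Appendix A: Technical Preliminaries

### A.1 Proof of Lemma 3

The argument is that of [10, Theorem 1], with a slightly smaller $\tau$. We repeat it to show that it works for any order.

Write $g_{ij}=d(s_i,r_j)^{-\alpha}$. Since $\tau<1$, no weight $w(j,i)$ with $j\prec i$ is truncated. In particular, all $g_{ij}$ are finite. Going from the last mode to the first, set
$$p_j=2\sigma_j\Big(N+\sum_{k\succ j}p_kg_{kj}\Big).$$
Fix $i$, and let
$$H=N+\sum_{k\succ i}p_kg_{ki}=\frac{p_i}{2\sigma_i},\qquad I=\sum_{j\prec i}p_jg_{ji}.$$
The SINR of $i$ is $2\beta_iH/(H+I)$. So it suffices to show that $I\le H$.

Let $k\ne i$, and let $j$ precede both $i$ and $k$. From $\sigma_jg_{ji}\le1$ we get $d(s_j,r_j)\le\rho_j\le d(s_j,r_i)$. Hence
$$d(s_k,r_i)\le3\max\{d(s_k,r_j),\,d(s_j,r_i)\},$$
and so $g_{kj}g_{ji}\le3^\alpha g_{ki}(g_{kj}+g_{ji})$. Since $\sigma_jg_{kj}\le w(j,k)$ and $\sigma_jg_{ji}\le w(j,i)$, it follows that
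$$\sum_{j\prec i,\ j\prec k}\sigma_jg_{kj}g_{ji}\le2\cdot3^\alpha\tau\,g_{ki}.$$
For $k=i$, the same sum equals $\sum_{j\prec i}\kappa(i,j)/\sigma_i\le\tau/\sigma_i$.

Inserting the definition of $p_j$ into $I$ now gives
$$I\le2\tau N+\frac{2\tau p_i}{\sigma_i}+4\cdot3^\alpha\tau\sum_{k\ne i}p_kg_{ki}\le4\tau H+4\cdot3^\alpha\tau\,(H+I).$$
By the choice of $\tau$, we have $1-4\cdot3^\alpha\tau=(4+4\cdot3^\alpha)\tau$. Thus $I\le H$. ∎

### A.2 Proof of Lemma 4

Let $A$ have $q$ rows. Define the row vector
$$\pi=\mathbf 1^{\mathsf T}\sum_{t\ge0}\Big(\frac A{2W}\Big)^t.$$
The series converges because the row sums of $A/(2W)$ are at most $1/2$, and $\pi$ can be found by solving a linear system. We have $\pi_i\ge1$ for all $i$, $\sum_i\pi_i\le2q$, and $\pi A\le2W\pi$.

The symmetric weights $b_{ij}=\pi_iA_{ij}+\pi_jA_{ji}$ therefore satisfy $\sum_jb_{ij}\le3W\pi_i$. Start with any partition into $\lceil6W/\tau\rceil$ classes, some of which may be empty. While some index $i$ has $b$-weight more than $\tau\pi_i$ to its own class, move it to a class to which it has $b$-weight at most $\tau\pi_i/2$. Such a class exists by averaging.

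The total $b$-weight of the unordered pairs within classes is initially at most $2Wq$. Each move lowers it by at least $\tau/2$. So the process ends after $O(Wq)$ moves. At that point, every index $i$ in a class $C$ satisfies
$$\pi_i\sum_{j\in C}A_{ij}\le\sum_{j\in C}b_{ij}\le\tau\pi_i.$$
Dividing by $\pi_i$ proves the lemma. ∎
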